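# Synthesis of Distributed Components from Until-Free Specifications under Partial Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Temporal Logic of Components (TLC) verifies a distributed component against temporal assertions on its interface. We show that such assertions can also be used to construct the component. We consider a given number of nodes, a finite interface, a minority of crashes, queued output events, and a partially synchronous network with no common clock before stabilization. For the assertions that TLC can lower, which have neither next nor until, it is decidable in doubly exponential time whether any protocol implements a specification. No bound is placed on states, messages or pending requests. If an implementation exists, a finite-state coordinator replicated over consensus is one, and we compute it. The assertion language is maximal: adding any other LTL property, and closing under Boolean connectives and substitution of events, makes the problem undecidable for two nodes that never fail. The timing assumption matters too. With lock-step rounds from the start and instantaneous outputs, as in TLC's original operational semantics, the problem is undecidable for five nodes and two crashes.

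## 1 INTRODUCTION

Fault-tolerant middleware is built from layers such as links, broadcasts, failure detectors and consensus. Each layer has a short specification that relates its requests to its indications. Griffin, Lesani, Shadab and Yin [2020] formalize these specifications in TLC and verify a stack of layers one at a time. For a specification to be *lowered*, that is, reused when its component becomes a subcomponent, they restrict it to an invariant sublanguage. This sublanguage mentions only events and correct nodes, and its temporal operators are "eventually" and "always", in the future and in the past.

A designer who writes a new specification still has to find a protocol or an impossibility proof. Can an algorithm do this instead? Is a stack that provides consensus enough for every implementable specification? Would a richer assertion language serve as well?

Known results suggest that there is no such algorithm. Distributed synthesis is undecidable for synchronous processes [Pnueli and Rosner 1990], for asynchronous processes [Schewe and Finkbeiner 2006], and for processes that exchange their whole histories [Gimbert 2022]. For LTL it is undecidable for two processes over a lossy link, even if the link eventually stabilizes [Bollig et al. 2026]. The closest positive results assume synchrony [Dimitrova and Finkbeiner 2009], or exclude failures and require the specification to be closed under reordering [Gastin and Sznajder 2013].

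We show that the restriction made for lowering is exactly what makes synthesis decidable. The results concern finite interfaces, n nodes and at most t crashes. The first three use the *queued semantics* of § 4, in which outputs are executed eventually and nodes share no clock before stabilization.

1. **A normal form (§ 5).** If 2t < n, every implementable assertion has an implementation that replicates one sequential coordinator over a fixed runtime.
2. **A decision procedure (§ 5).** If 2t < n, implementability is decidable in doubly exponential time, and a finite-state coordinator can be computed. This covers safety, liveness, the real-time order of events at different nodes, and assumptions on subcomponents.
3. **Maximality (§ 6).** Every proper extension of the assertion language by an LTL-definable connective has an undecidable implementability problem, already for n = 2 and t = 0.
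4. **Undecidability in lock step (§ 6).** With global rounds from the start and instantaneous outputs, implementability of ordinary assertions is undecidable for n = 5 and t = 2.

Consensus is solvable in all four settings, so it does not determine the boundary of decidability. The proofs are in the appendix.

## 2 OVERVIEW

**Specification.** Node 1 accepts a request a and can output *early* or *late*. Node 2 accepts a request b and can output *ack*. Write x ≺ y if both events occur and the first x precedes the first y. Consider two properties.

- If node 2 is correct and b occurs, then *ack* occurs.
- If nodes 1 and 2 are correct and a occurs, then exactly one of *early* and *late* occurs. It is *early* if a ≺ b, and *late* if *ack* ≺ a.

**Checkpoints.** Consensus lets the nodes agree on a log of requests, but the log order need not be the real-time order. So each node also logs *checkpoints*, and sends a new one only after it has seen its previous one in the log. Suppose that the log contains b, then two checkpoints of node 1, and then a. Then b really preceded a.

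**Coordinator.** For t = 0, a program that reads the log can meet the specification. After b, it waits for two checkpoints of node 1 and emits *ack*. It answers the first a with *late* if it has emitted *ack*, and with *early* otherwise.

For n = 3 and t = 1, every such program fails. If node 1 is silent, the program must eventually emit *ack*. Node 1 may then log a, and the real order may have been either a, b, *ack* or b, *ack*, a. By our normal form, this argument rules out all protocols.

**Deciding.** In general, the coordinator must be right for every real-time order that is compatible with its log. Unboundedly many events may be unordered, and for LTL this is enough to encode Turing machines. An until-free assertion, however, is settled by boundedly many marked events and the sets of events between them. A finite automaton can guess where each logged event lies relative to the marks. Synthesis then becomes an ω-regular game.

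## 3 ASSERTION LANGUAGE

The nodes are 1, …, n. An *interface* is a finite set Σ = I ⊎ O of input and output events, each belonging to a node. The outputs are partitioned into *ports*, each belonging to a node. A *trace* is a pair (C, w), where C is the set of correct nodes and w is a finite or infinite word over Σ.

Assertions are given by the grammar

A ::= e | p ∈ Correct | ¬A | A ∧ A | **F** A | **P** A  (e ∈ Σ).

The letters of w occupy positions 1, 2, …, and position 0 carries no event. The assertion **F** A holds at a position if A holds at a strictly later one, and **P** A holds if A holds at a strictly earlier one. A trace satisfies A if A holds at position 0. The "always" operators, leads-to, preceded-by and "infinitely often" are definable.

This is TLC's lowerable sublanguage, with quantifiers over finite domains expanded and with the outermost "always" made optional. We evaluate it on interface events only.

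**Shapes.** A *shape* of length k is a sequence Σ₀, a₁, Σ₁, …, a_k, Σ_k with a_j ∈ Σ and Σ_j ⊆ Σ. It contains the words u₀a₁u₁⋯a_k u_k in which each u_j is a word over Σ_j, u_j is finite for j < k, and every letter of Σ_k occurs infinitely often in u_k. If Σ_k is empty, these words are finite.

The following is a form of a known property of unary temporal logic [Sistla and Clarke 1985; Diekert and Kufleitner 2011]. We prove it in the appendix.

**Lemma 1.** *For every assertion A and trace (C, w), the word w lies in a shape of length at most |A| + |Σ| all of whose words, paired with C, give A the same truth value.*

## 4 COMPONENT SEMANTICS

A *component* gives each node a set of states, an initial state, and deterministic handlers for inputs, message deliveries and periodic events. A handler call returns a new state, finitely many messages to send, and a finite list of outputs of that node to *issue*. States and messages are arbitrary, and handlers need not be computable. A whole stack over basic links can be viewed as one component.

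**Queued semantics.** An issued output joins the FIFO queue of its port. A *step* of a node is one of the following:

- an input step, which handles any input of the node;
- a delivery step, which handles a message sent earlier to the node;
- a periodic step;
- an output step, which removes and executes the head of one of the node's queues.

Each sent message is delivered finitely often, possibly never. Let C be the set of nodes that take infinitely many steps. A *run* is an infinite sequence of steps such that:

- **(R1)** |C| ≥ n − t.
- **(R2)** Every output issued at a node of C is executed.
- **(R3)** Some suffix can be cut into finite *rounds* so that each node of C takes exactly one periodic step per round, and every message sent in one of these rounds to a node of C is delivered by the end of the next.

This is partial synchrony of both processors and communication [Dwork et al. 1988]. The trace of the run is (C, w), where w lists the events of its input and output steps. A component *implements* A if the traces of all its runs satisfy A.

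**Lock-step semantics.** The operational semantics of Griffin et al. is more rigid. Viewed on a whole stack, it proceeds in rounds from the start, each with three phases:

1. finitely many inputs and crashes;
2. deliveries, in any order, of some of the messages in transit, the others being lost;
3. one periodic step of each live node, in increasing order of nodes.

From some round on, no message to a live node is lost. Each output is executed immediately after the handler that issues it. The queued semantics drops the initial common clock, and it assumes only eventual execution of outputs, as TLC's inference rules OR and OI do.

Every lock-step run with at most t crashes is a run in our sense. So the components that we synthesize are correct in both semantics. A verdict of unimplementability applies only to the queued semantics. For instance, in lock step the example of § 2 can be implemented by comparing round numbers.

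## 5 SYNTHESIS

**The log game.** In turn k = 1, 2, …, the environment makes a move x_k. This is an input or a *checkpoint* #(p, S), where S is a set of nodes; the checkpoint belongs to node p. The coordinator answers with y_k, which is an output or ⊥.

For |C| ≥ n − t, a play is *C-fair* if the nodes outside C have finitely many moves, every node of C has infinitely many checkpoints, and all but finitely many checkpoints have S = C. A *completion* of a C-fair play consists of the following event occurrences:

- all inputs x_k, called the *logged* inputs;
- for each node outside C, a finite sequence of further, *unlogged* inputs of that node;
- all answers y_k in the ports of the nodes of C;
- a finite initial segment of the answers in each other port.

Set low(y_k) = k. For an input f of node p, let low(f) be the turn of the second-to-last checkpoint of p before f, or 0 if there are fewer than two. Unlogged inputs count as coming after all moves of p.

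An *outcome* is a word that lists the events of a completion so that:

- **(O1)** the inputs of each node keep their order, as do the outputs of each port;
- **(O2)** a logged input x_j precedes every event f with j ≤ low(f).

A strategy of the coordinator *wins* for A if, for every C and every C-fair play that follows the strategy, (C, w) satisfies A for all outcomes w.

**The runtime.** For 2t < n, we use two standard services [Chandra and Toueg 1996; Cachin et al. 2011]. They are built from retransmission, heartbeats and uniform consensus.

- *An eventually perfect failure detector.* Eventually, the set of nodes that each correct node does not suspect is always C.
- *Uniform FIFO total-order broadcast.* There is a single sequence of broadcast entries, the *log*. Every node delivers a prefix of it in order, and correct nodes deliver all of it. An entry is delivered only after it is broadcast. The entries of a sender form a prefix of its broadcasts, and include all of them if the sender is correct.

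For a strategy σ, the component Rep(σ) acts as follows at node p.

1. On an input e, it broadcasts e.
2. At a periodic step, if p has delivered all its earlier checkpoints, it broadcasts #(p, S), where S is the set of nodes that p does not suspect.
3. On delivering the k-th log entry x_k, it computes y_k = σ(x₁⋯x_k), and issues y_k if it is an output of p.

**Theorem 1 (Normal form).** *Let 2t < n. An assertion A over a finite interface is implementable in the queued semantics if and only if the coordinator has a winning strategy for A. If σ wins, then Rep(σ) implements A.*

**Theorem 2 (Synthesis).** *Given a finite interface, numbers n and t with 2t < n, and an assertion A, one can decide whether A is implementable in the queued semantics, in time doubly exponential in a polynomial of |A| + |Σ| + n. If it is, one can compute within the same bound a finite-state strategy σ such that Rep(σ) implements A.*

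Only σ is finite-state. The runtime uses unbounded counters and buffers, but it does not depend on A.

**Subcomponents.** The interface may include the events exchanged with subcomponents. Their indications are inputs, and requests to them are outputs on separate ports. To evaluate a subcomponent's specification on its own events, we guard every **F** and **P** with "the position is 0 or carries one of these events". Let A₁, …, A_r be the guarded specifications. Applied to A₁ ∧ ⋯ ∧ A_r → A, Theorem 2 decides whether some layer guarantees A under these assumptions.

**Unbounded message domains.** Tag each event with a natural number m. Let ∀m. A say that, for each m, the events tagged m satisfy A.

**Corollary 1.** *In the queued semantics, ∀m. A is implementable if and only if A is. For 2t < n, its implementability is therefore decidable.*

The specifications that Griffin et al. give for stubborn links, perfect links, best-effort broadcast and uniform reliable broadcast have this form. Theorem 2 applies directly to their failure detector and leader elector, and to consensus on finitely many values.

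## 6 LIMITS OF SYNTHESIS

**Richer assertions.** Let L be a set of finite or infinite words over a finite alphabet Γ that is definable in full LTL, with next and until. A *substitution* is a map h: Σ → Γ\*, extended to words letter by letter. It may erase an event, as lowering does, or replace it by a sequence. The statement L[h] holds of (C, w) if h(w) ∈ L. An *L-specification* is a Boolean combination of assertions and statements L[h], over a finite interface.

**Theorem 3 (Maximality).** *Fix an LTL-definable L, and consider the queued semantics.*

1. *If an assertion defines L, then L-specifications can be effectively translated into assertions. Their implementability is then decidable for 2t < n.*
2. *Otherwise, implementability of L-specifications is undecidable for every fixed n ≥ 2 and t < n.*

In particular, the problem is undecidable for full LTL. The theorem also applies when L differs from the assertions only in what it says about the infinite tail of a trace, as "the factor aa occurs infinitely often" does.

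**Stronger timing.** A common clock lets a specification force isolated nodes to act in step with the others.

**Theorem 4 (Lock step).** *In the lock-step semantics with n = 5 and t = 2, it is undecidable whether an assertion over a finite interface is implementable.*

## 7 RELATED WORK

TLC [Griffin et al. 2020] supplies our programming model and assertion language. It verifies given components, and it restricts the language in order to lower specifications. We show that the same restriction determines when components can be synthesized.

Gastin and Sznajder [2013] is the closest work. They decide fair asynchronous synthesis for strongly connected architectures by a reduction to a single process, and Theorem 1 follows that plan. They have no failures, and they impose closure conditions on the specification. We allow crashes and message loss and impose no closure condition. Instead, we compute the effect of the unknown real-time order.

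Dimitrova and Finkbeiner [2009] synthesize fault-tolerant systems over synchronous, fully connected networks. Chatterjee et al. [2013] study fragments of LTL over synchronous architectures. Bérard et al. [2020] treat two processes with dynamic links. Bollig et al. [2026] prove that two-process LTL synthesis under an ω-regular lossy-link adversary is decidable exactly when consensus is repeatedly solvable in bounded time. Their specifications observe rounds. Ours do not, and Theorem 2 holds although consensus has no time bound.

In fully asynchronous systems with crashes, even the solvability of one-shot tasks is undecidable [Gafni and Koutsoupias 1999]. Gimbert [2022] proves undecidability for games with causal memory. Theorem 4 uses his colouring problem and his method of comparing two independent answers on neighbouring cells.

Replication over an agreed log is due to Lamport [1978]. Bouajjani et al. [2007] show that finite unions of products of letters and starred alphabets are closed under semi-commutation. The labelling argument for Theorem 2 adapts that idea to infinite plays with checkpoints and crashes.

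Theorem 3 uses the characterizations of unary temporal logic by Etessami et al. [2002] and by Diekert and Kufleitner [2011]. For finite words, it is known that (ab)\* is a basic obstruction to closure under commutation [Cano et al. 2013], and case (a) of Lemma 2 is a form of the standard fact that monoids outside DA can detect alternation. Infinite words need a further argument, which we combine with identification in the limit [Gold 1967].

## 8 CONCLUSION

With a correct majority, a finite interface and the queued semantics, an algorithm either constructs a component for a lowerable specification or reports that none exists. Adding any further LTL property as a connective destroys decidability, and so does lock-step timing. We prove no matching complexity lower bound. The decision procedure does not cover 2t ≥ n, all network sizes at once, or specifications that compare several values from an infinite domain.

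# APPENDIX: PROOFS

## A.1 Shapes

**Proof of Lemma 1.** Mark the following positions of w, whenever they exist:

- position 0;
- for each subformula **F** B, the last position that satisfies B;
- for each subformula **P** B, the first position that satisfies B;
- the last occurrence of each event.

The marks after position 0 cut w as u₀a₁⋯a_k u_k with k ≤ |A| + |Σ|. Every letter of u_k occurs infinitely often. Let Σ_j be the set of letters of u_j, and take any word w′ = u′₀a₁⋯a_k u′_k of this shape.

Call a position of w and a position of w′ *similar* if they are corresponding marks, or if they carry the same letter and lie in u_j and u′_j for the same j. Every position of w′ is similar to some position of w. We show by induction that similar positions satisfy the same subformulas. Atoms and Boolean connectives are immediate. For **F** B there are three cases.

- B holds nowhere in w. Then it holds nowhere in w′.
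- B holds infinitely often in w. Then it holds at a position of u_k, hence at the infinitely many similar positions of u′_k. So **F** B holds everywhere in both words.
- B has a last position in w, which is a mark. Then B holds at the corresponding mark of w′. It fails afterwards, because each later position is similar to a position after the mark in w. In both words, **F** B holds exactly before this mark.

For **P** B, use the first case and the mirror image of the third. ∎

## A.2 Normal Form

**Proof of Theorem 1.** *Idea.* The traces of Rep(σ) are outcomes of the game. Conversely, a coordinator can simulate any implementation, if it delays simulated messages until checkpoints certify the order that they reveal.

**From a strategy to a component.** Let σ win, and take a run of Rep(σ) with trace (C, w). Its log determines a play that follows σ. The play is C-fair: correct nodes log infinitely many checkpoints, faulty nodes take finitely many steps, and the failure detector converges.

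A correct node logs all its inputs and executes all its answers. A faulty node logs a prefix of its finitely many inputs and executes a finite prefix of each port. So the events of w form a completion, and (O1) holds.

For (O2), let τ_k be the first step at which some node delivers x_k. The sequence τ_k is nondecreasing, and a logged input x_j is executed no later than τ_j. It suffices to show that every event f with low(f) = k > 0 is executed after τ_k.

An output y_k is issued no earlier than τ_k and is executed later. If f is an input of p, then x_k is a checkpoint of p, and p broadcast another checkpoint between x_k and f. It did so at a periodic step, having already delivered x_k, and f is executed after that step.

Thus w is an outcome, and (C, w) satisfies A.

**From a component to a strategy.** Let c implement A. The coordinator simulates the handler steps of c. It groups the turns into consecutive *stages*. In turn k it acts as follows.

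1. If x_k is an input, it simulates that input step.
2. If x_k = #(p, S), let k′ be the turn of the previous checkpoint of p, or 0 if there is none. It delivers to p, once each, all undelivered messages sent to p in turns up to k′. If x_k is the first checkpoint of p in this stage, it then simulates a periodic step of p. The stage ends with this turn if every node of S has had at least two checkpoints in it.
3. It answers with the oldest output that was issued in the simulation and has not yet been answered, or with ⊥ if there is none.

Suppose that a C-fair play of this strategy has an outcome w such that (C, w) violates A. We construct a run of c that violates A.

*Step 1: choosing a cut.* Take the shape of w from Lemma 1, and let u be the prefix of w before its last block u_k. Infinitely many stages end, by fairness. Choose a turn r that ends a stage and is so late that:

- after r, all moves belong to C and all checkpoints have S = C;
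- every event of u, and every event of w at a faulty node, is unlogged or belongs to a turn up to r.

Let K consist of the unlogged inputs and the events of w from turns up to r. This set is finite. Let w′ list K in the order of w, followed by the remaining events of w in the order of the play. Then w′ starts with u and continues with a rearrangement of the rest of w. It lies in the same shape, so (C, w′) violates A.

*Step 2: ordering the steps before the cut.* Let X consist of the simulated steps of turns up to r, an input step for each unlogged input, and an output step for each output in K. The unlogged input steps come after the other handler steps of their node.

The *causal order* on X is generated by the order of each node's handler steps, by sending before delivery, and by issuing before execution. It is acyclic. We claim that if e, f ∈ K and e causally precedes f, then e precedes f in w.

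Output steps have no causal successors, so e is an input. If e is unlogged, its only successors in X are later unlogged inputs of its node, and (O1) applies. Otherwise let e = x_j. Turns do not decrease along a causal path of simulated steps. There are three cases.

- f is an output y_k. It was issued in a turn between j and k, so j ≤ low(f), and (O2) applies.
- f is an input of the same node as e. Then (O1) applies.
- f is an input of another node p. The path enters p by a delivery at a checkpoint of p before f. The delivered message was sent no later than the preceding checkpoint of p. Hence j ≤ low(f), and (O2) applies.

This proves the claim. So the union of the causal order and the order of w on K is acyclic, and we list X in a linear extension of it. In this list, every node makes its simulated handler calls in the same order as before, and every message is sent before it is delivered. The executed outputs of each port are a prefix of its issued outputs, in order, and each is executed after it is issued. The list is therefore a legal sequence of steps of c.

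*Step 3: continuing after the cut.* For k = r + 1, r + 2, …, append the simulated steps of turn k. Then append the output step for y_k if y_k is an output of a node of C. That output is at the head of its queue, because all earlier answers in its port have been executed.

Exactly the nodes of C take infinitely many steps, which gives (R1). Every output issued in the simulation is eventually answered, which gives (R2). For (R3), take the stages after r as rounds. Each contains exactly one periodic step of every node of C. A message sent to p ∈ C in one stage is delivered by the second checkpoint of p in the next.

We have built a run of c with trace (C, w′), a contradiction. So the strategy wins. ∎

## A.3 Synthesis

**Proof of Theorem 2.** *Idea.* We build a Büchi automaton for the plays that the coordinator loses, and apply Theorem 1.

Call a shape *bad for C* if its length is at most |A| + |Σ| and all its words, paired with C, violate A. There are exponentially many candidates. Each can be tested in exponential time by model checking of temporal logic with past operators. By Lemma 1, a C-fair play is lost exactly when it has an outcome in a shape that is bad for C.

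**Labellings.** Fix a shape of length k. A *labelling* of a completion gives each event a label in {0, …, 2k} so that:

- **(L1)** events labelled 2j are in Σ_j; for 1 ≤ j ≤ k, exactly one event is labelled 2j − 1, and it is a_j;
- **(L2)** all but finitely many events are labelled 2k, and every letter of Σ_k occurs infinitely often;
- **(L3)** if (O1) or (O2) requires e to precede f, then the label of e is at most that of f.

An outcome in the shape gives a labelling, by numbering the parts of its factorization.

Conversely, take a labelling. Insert the unlogged inputs of each node into the play just after its last move, or at the start if it has none. All requirements of (O1) and (O2) then point forward in the play. Sort the events by label, breaking ties by their order in the play. The result is a finite word or an ω-word by (L2), an outcome by (L3), and a member of the shape by (L1) and (L2).

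**The automaton.** The automaton guesses C and a shape that is bad for C. While reading the play, it guesses a completion and a labelling. Besides C and the shape, it stores:

- the odd labels used so far;
- the latest label among the inputs of each node, and in each port;
- the greatest label of a logged input so far, and the values that this maximum had at the last two checkpoints of each node;
- which faulty nodes it has declared finished, and which of their ports it has cut off.

These data suffice to check (L1) and (L3). The label of an output must be at least the previous label in its port and the current maximum. The label of an input must be at least the previous input label of its node and the maximum stored at that node's second-to-last checkpoint.

When the automaton declares a node finished, it guesses the node's unlogged inputs by ε-moves, and it rejects any later move of the node. It ignores answers in ports that are cut off.

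Once all odd labels are used, all faulty nodes are finished and all their ports are cut off, it may enter a final mode. There it makes no ε-moves, uses only the label 2k, and allows only checkpoints with S = C. It accepts if, in this mode, each letter of Σ_k and a checkpoint of each node of C occur infinitely often. This checks (L2) and fairness.

The automaton accepts exactly the lost plays. Its size is exponential in a polynomial of |A| + |Σ| + n.

**Solving the game.** We use two standard facts [Grädel et al. 2002]. A Büchi automaton with s states has an equivalent deterministic parity automaton with 2^{O(s log s)} states and O(s) priorities. A parity game of size v with d priorities can be solved, with a positional winning strategy, in time v^{O(d)}. Together they decide the log game within the stated bound and give a finite-state winning strategy if there is a winning strategy at all. ∎

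**Proof of Corollary 1.** Given an implementation of ∀m. A, tag all inputs with 0 and discard the outputs with other tags. A run of the resulting component extends to a run of the original: execute each discarded output when it reaches the head of its queue. So this component implements A.

Conversely, run one copy of an implementation of A for each tag. Pass every input and message immediately to its copy. At its j-th periodic step, a node takes a periodic step in copies 0, …, j. The projection of a run on any one copy is a run with the same correct nodes, since (R3) holds for it on a possibly later suffix. So every copy satisfies A. ∎

## A.4 Maximality

We use the convention ε^ω = ε. For u, v ∈ Γ\*, write u ∼ v if, for all x, y, z ∈ Γ\*,

xuyz^ω ∈ L ⇔ xvyz^ω ∈ L.

Write u ≡ v if, in addition, x(uy)^ω ∈ L ⇔ x(vy)^ω ∈ L for all x and y. Both relations are congruences. Let η: Γ\* → M be the quotient map onto the syntactic monoid M = Γ\*/≡. Let M′ = Γ\*/∼, which is a quotient of M.

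An element c of a monoid is a *factor* of e if e = xcy for some x and y. A finite monoid is in DA if eme = e whenever e is idempotent and m is a product of factors of e. We use these published facts.

- **(F1)** Assertions without Correct define the same languages as two-variable first-order logic with order [Etessami et al. 2002]. A regular language is definable in that logic exactly when its syntactic monoid is in DA [Diekert and Kufleitner 2011, Theorem 5.5].
- **(F2)** For LTL-definable L, the monoid M is finite and aperiodic: s^k = s^{k+1} for large k [Diekert and Gastin 2008].
- **(F3)** If u₁, u₂, … have the same idempotent image in M, then u₀u₁u₂⋯ ∈ L exactly when u₀u₁^ω ∈ L. This is strong recognition by η [Diekert and Kufleitner 2011, § 2].

**Proof of Theorem 3.** For part 1, h(u) ≡ h(v) implies that u and v are syntactically equivalent for the regular language h⁻¹(L). Since DA is closed under submonoids and quotients, (F1) shows that an assertion defines h⁻¹(L). We find one by enumerating assertions and testing equivalence of automata.

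*Idea for part 2.* From L we extract a test that a sequence of events is a walk in a graph. We build two graphs such that two nodes' input streams can be interleaved into a walk of each exactly when a Turing machine halts. The specification demands different answers for the two graphs.

Lemma 2 below provides words ν, λ₀, λ₁, μ₀, μ₁ and a test Φ, in one of two cases (a) and (b). These depend only on L.

**Two relations.** Fix a deterministic Turing machine with initial configuration c₀. A *segment* is a word that ends with its only occurrence of the symbol §. Let R₀ be the identity relation on segments. Let R₁ consist of the pairs

( d₀;d₁;…;d_m§ , c₀;d′₀;…;d′_{m−1}§ ),

where the d_i are configurations, d′_i is the successor of d_i, and the last configuration of the second segment is halting. Both relations are accepted by finite two-tape automata.

If the machine halts, its computation s satisfies (s, s) ∈ R₀ ∩ R₁. Conversely, consider a chain of segments with (s_i, s_{i+1}) ∈ R₁. All its segments have the same number m + 1 of configurations. After i ≤ m + 1 links, the first i configurations are those of the true computation. Therefore:

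(∗) *If there is an R₁-chain that is infinite in either direction, the machine halts.*

**Two graphs.** For b = 0, 1, normalize the automaton for R_b to a finite graph G_b with a *home* vertex. Each edge reads one symbol from one tape and lies on a first-return walk from home. These walks read exactly the pairs in R_b. A walk that avoids home thus reads at most one § from each tape.

Let E be the set of pairs of an edge of G₀ and an edge of G₁ that read the same symbol from the same tape i ∈ {1, 2}. Such a pair is an input of node i. Node 1 also has inputs *start*, *stop* and *idle*, and an output *ok*.

Let Form be the assertion that nodes 1 and 2 are correct and that the sequence of inputs lies:

- in case (a), in *start* E⁺ *stop* *idle*^ω;
- in case (b), in *start* E^ω, with infinitely many § read at each of the two nodes.

This is an assertion, since it only states which events occur, whether they occur once or infinitely often, and which kinds of event precede which.

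**Testing for walks.** Fix b. Each event of E has a source and a target in G_b. Let home be the target of *start* and the source of *stop*. A *mismatch* is a pair of consecutive inputs, other than *idle*, such that the target of the first is not the source of the second.

For a vertex q, let [v] be 1 if v = q and 0 otherwise. For each context (x, y, z) used by Φ, define

- h_q(*start*) = x ν λ_{[home]},
- h_q(d) = μ_{[source d]} ν ν λ_{[target d]} for d ∈ E,
- h_q(*stop*) = μ_{[home]} ν y, h_q(*idle*) = z, h_q(*ok*) = ε.

In case (b), take y = z = ε. On a trace that satisfies Form, the image under h_q is x, followed by a product of the junctions J_{ij} = νλ_iμ_jν, followed in case (a) by yz^ω. If there is no mismatch, every junction is J₀₀ or J₁₁. A mismatch whose first event has target q contributes J₁₀.

Let W_b say that, for every q, this product passes the test Φ. Then W_b is an L-specification. By Lemma 2, under Form:

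- W_b holds if there is no mismatch;
- W_b implies that there is no mismatch in case (a), and that there are finitely many in case (b).

Let Inf say that *ok* occurs infinitely often. The specification is

Form → ( (W₀ → ¬Inf) ∧ (W₁ → Inf) ).

**If the machine halts, there is no implementation.** Take first-return walks of G₀ and G₁ that read (s, s). For each tape and each position on it, pair the two edges that read that position. This gives one input sequence for each of the two nodes. The two walks order these events as interleavings v₀ and v₁, and v_b is a closed walk from home in G_b.

Take any component and a failure-free run with the following inputs. After *start*, the inputs v₀ occur as a block of consecutive steps. In case (a) the block occurs once, followed by *stop* and one *idle* per round. In case (b) it occurs once per round.

Replace each block by v₁. Every node makes the same sequence of handler calls as before, so the result is a run with the same outputs. Both runs satisfy Form. The first satisfies W₀ and the second satisfies W₁. One of them violates the specification.

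**If the machine does not halt, there is an implementation.** At each periodic step, node 2 sends its input history to node 1. Let s₀, s₁, … and s′₀, s′₁, … be the segments read by the inputs of nodes 1 and 2. Under Form, node 1 eventually learns each of them.

In case (a), Form ∧ W_b implies (s₀, s′₀) ∈ R_b. By (∗), R₀ and R₁ are disjoint. Node 1 issues *ok* at every periodic step after it learns that (s₀, s′₀) ∈ R₁, and never otherwise.

In case (b), a *hypothesis* (b, i, j) states that (s_{i+k}, s′_{j+k}) ∈ R_b for all k ≥ 0. Fix an enumeration of the hypotheses. At each periodic step, node 1 selects the first one that its data do not refute, and issues *ok* if its bit b is 1.

Assume Form ∧ W_b. A suffix of the inputs is a walk in G_b that reads infinitely many §, so it visits home infinitely often. After its first complete return, both tapes are at segment boundaries. Hence some hypothesis with bit b is true.

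No hypothesis with the other bit is true. Otherwise there would be an integer d with (s_l, s_{l+d}) ∈ R₁ for all large l, contrary to (∗). Every false hypothesis is eventually refuted. So node 1 settles on a hypothesis with bit b, and Inf holds exactly when b = 1.

Thus the specification is implementable exactly when the machine does not halt. ∎

**Lemma 2.** *Suppose that L is LTL-definable and that no assertion defines it. There are words ν, λ₀, λ₁, μ₀, μ₁ with the following property. Call the words J_{ij} = νλ_iμ_jν junctions, and call J₀₀ and J₁₁ matched. Then (a) or (b) holds.*

*(a) Some Boolean combination Φ(u) of statements xuyz^ω ∈ L holds for every nonempty finite product u of matched junctions, and fails for every finite product of junctions that uses J₁₀.*

*(b) For some x, one of the statements xu ∈ L and xu ∉ L, called Φ(u), holds for every infinite product u of matched junctions, and fails for every infinite product of junctions that uses J₁₀ infinitely often.*

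**Proof.** We first make two observations about an idempotent e of a finite aperiodic monoid S.

(i) *If a product of elements of eSe equals e, then each of them equals e.* Indeed, st = e gives s^k t^k = e for all k. For large k, s = s^{k+1}t^k = s^k t^k = e, and then t = e.

(ii) *If eme ≠ e for a product m of factors of e, then there are λ₀, μ₀, λ₁, μ₁ ∈ S with eλ₀μ₀e = eλ₁μ₁e = e and eλ₁μ₀e ≠ e.* Suppose not. Let eλe = e, and let e = xcy. The pairs (λ₁, μ₁) = (λ, 1) and (λ₀, μ₀) = (x, cy) give eλcye = e. The pairs (λc, y) and (1, 1) then give eλce = e. By induction from λ = 1, we get eme = e, a contradiction.

**Case 1: M′ is not in DA.** Apply (ii) in M′, and choose representative words, with ν representing e. A product of matched junctions is ∼-equivalent to ν. By (i), a product that uses J₁₀ is not. There are finitely many ∼-classes, so finitely many contexts separate the class of ν from all others. This gives (a).

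**Case 2: M′ is in DA.** Consider a word x and a word ν such that e = η(ν) is idempotent. Let Δ be the set of letters of ν, and let N = η(νΔ\*ν). This is a monoid with identity e. For s = η(u) ∈ N, let val(s) be the truth value of xu^ω ∈ L. This is well defined by the definition of ≡.

Since M′ is in DA, all words of νΔ\*ν are ∼-equivalent. For such words u and v, we have x(uv)^ω = xu(vu)^ω, and we may replace the prefix u by vu. Hence, for s, t ∈ N and k ≥ 1,

val(st) = val(ts) and val(s^k) = val(s). (1)

*Claim: for some x and ν, val is not constant on N.*

Suppose that val is always constant. Let e ∈ M be idempotent, and let m be a product of its factors. Choose representatives v of e and u of m so that every letter of u occurs in v. This is possible by concatenating representatives of e that contain representatives of those factors. Since M′ is in DA, vuv ∼ v.

Given x and y, put α = (vy)^k and β = (vuvy)^k, with k such that both have idempotent images. These words have the same letters, and α ∼ β. By constancy, xα^ω is in L exactly when x(αβα)^ω is, and so, by idempotence, exactly when xα(βα)^ω is. Likewise, xβ^ω is in L exactly when xβ(αβ)^ω is, and this word equals xβα(βα)^ω. Since βα ∼ α, the two answers agree.

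Hence vuv ≡ v. So M is in DA, contrary to (F1). This proves the claim.

Choose x and ν as in the claim with |N| least. Let f ≠ e be an idempotent of N. It has a representative in νΔ\*ν, whose set of letters is Δ. The monoid fη(Δ\*)f is contained in N, and by (i) it omits e. By minimality, val is constant on it. For two such idempotents f and g, (1) gives

val(f) = val(fgf) = val(gf) = val(fg) = val(gfg) = val(g).

By (i), the idempotent power of any s ≠ e in N differs from e. So by (1), val is constant on N ∖ {e}. Since it is not constant on N, this value differs from val(e).

In particular N ≠ {e}. Every element of η(Δ\*) is a product of factors of e in that monoid. So (ii) provides words λ_i and μ_i over Δ. All junctions have images in N, the matched ones have image e, and J₁₀ does not.

Let Φ(u) say that the truth value of xu ∈ L is val(e). By (F3), Φ holds for infinite products of matched junctions.

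Now take a product that uses J₁₀ infinitely often. By Ramsey's theorem, its junctions can be grouped into nonempty blocks u₀u₁u₂⋯ such that u₁, u₂, … have the same idempotent image f. By (i), f ≠ e. By (F3) and u₀ ∼ u₁, the truth value of xu₀u₁u₂⋯ ∈ L is val(f). So Φ fails, and (b) holds. ∎

## A.5 Lock Step

**Proof of Theorem 4.** *Idea.* A majority emits a finite sequence of ticks. Two isolated nodes each receive two requests, whose times name a cell of a square. Each must colour its cell before the majority finishes.

We reduce from the following problem. We are given a finite set of colours, sets of initial and final colours, and binary relations Q₁₀, Q₀₁, Q₁₁ on colours. Is there a colouring f of some square {0, …, H}² such that f(0,0) is initial, f(H,H) is final, and (f(x,y), f(x+i, y+j)) ∈ Q_{ij} whenever both cells exist? This is undecidable by Gimbert [2022, Theorem 2.4], whose reduction has only square solutions. Let Q₀₀ be equality.

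**The specification.** Node p ∈ {1, 2} has inputs a_p and b_p, and one output for each colour. Node 3 has outputs *tic* and *done*, and node 4 has the output *toc*. Below, a_p, b_p and *done* denote first occurrences.

The *a-offset* is 0 if no *tic* lies between a₁ and a₂. It is 1 if a₁ precedes a₂ and the word between them contains *tic* but not the subsequence *tic toc tic*. Otherwise it is undefined. The *b-offset* is defined likewise.

We require that *done* occurs if nodes 3, 4 and 5 are correct. If all nodes are correct and a₁, b₁, a₂, b₂ all precede *done*, we also require the following.

1. Each node p ∈ {1, 2} outputs exactly one colour γ_p, and does so before *done*.
2. If the a-offset is i and the b-offset is j, then (γ₁, γ₂) ∈ Q_{ij}.
3. If neither a₁ nor b₁ is preceded by *tic*, then γ₁ is initial.
4. If the subsequence *tic toc* occurs neither between a₁ and *done* nor between b₁ and *done*, then γ₁ is final.

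A first occurrence of e is defined by e ∧ ¬**P** e, and subsequences by nested uses of **F**. So the specification is an assertion.

**From a colouring to a component.** Number the rounds from 0. Nodes 3 and 4 output *tic* and *toc* at their periodic steps in rounds 0, …, H − 1. Node 3 outputs *done* at its periodic step in round H. If node p receives a_p in round x ≤ H and b_p in round y ≤ H, it outputs f(x,y) as soon as it has both.

Between inputs in rounds x ≤ x′ ≤ H, nodes 3 and 4 output exactly (*tic toc*)^{x′−x}. All requirements follow.

**From a component to a colouring.** Take a run in which nodes 1 and 2 crash at once, there are no inputs, and no message to a live node is lost. In each round, schedule the deliveries to node 4 before those to node 3. The outputs of a round then lie in *toc*\* {*tic*, *done*}\* *toc*\*. Let H be the round of the first *done*.

For any x₁, y₁, x₂, y₂ ≤ H, consider a second run in which no node crashes. Through round H, all messages to or from nodes 1 and 2 are lost, and the other nodes take the same steps as in the first run. Node p receives a_p in round x_p and b_p in round y_p, with a_p first if the rounds coincide.

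The event *done* still occurs in round H, after all four inputs. So node p outputs its colour while it is isolated, and this colour is a function f_p(x_p, y_p). Equal coordinates give offsets 0, so f₁ = f₂. Call this function f.

For x < H, the outputs of nodes 3 and 4 in round x do not contain the subsequence *tic toc tic*. So the coordinates x and x + 1 have offset 1 if round x contains *tic*, and offset 0 otherwise. In the latter case, the two rows of f are equal, and so are the two columns. Deleting these repeated rows and columns leaves a square colouring that satisfies all relations Q_{ij}.

No *tic* precedes the inputs of round 0, so f(0,0) is initial. The subsequence *tic toc* does not occur between the inputs of round H and *done*, so f(H,H) is final. ∎
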